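# Beyond Unbiasedness: Sharp Error Rates for the Degrees of Freedom of the Adaptive Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information criteria for the Adaptive Lasso need an estimate of its degrees of freedom. Bernardi, Canale and Stefanucci (2025) give an unbiased one for full-rank designs, but unbiasedness does not control the error on a given sample. We determine the size of that error. For weights with bounded relative derivatives, we prove a mean squared error bound for every design, including $n<p$, and every linear pilot estimator, although the fit has no design-free Lipschitz constant. For the classical weights $|\widehat\beta_j^{\mathsf{LS}}|^{-\alpha}$ at a fixed penalty level, we find the exact worst-case order of the mean absolute error over designs with bounded variance inflation factors, for every $\alpha>0$ and every condition number bound $\kappa\ge2$. When $\alpha=1$ the order is $\min\{(\kappa p)^{2/3},\,p/\log p\}$, against $\sqrt p$ for orthonormal designs. The error is uniformly $o(p)$ if and only if $\alpha\ge1$. No other unbiased estimator has a better rate.

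**Keywords:** Adaptive Lasso; degrees of freedom; second-order Stein formula.

## 1 Introduction

Choosing among penalized regression fits requires a correction for the optimism of the residual sum of squares. Let $y=\mu+\epsilon$ with $\epsilon\sim N(0,\sigma^2I_n)$, and let $\widehat y$ be a vector of fitted values. Its realized optimism and its degrees of freedom (Efron, 1986) are
$$O=\frac{\epsilon^\top(\widehat y-\mu)}{\sigma^2},\qquad df=\mathbb E\,O .$$
Given an estimate $\widehat{df}$, put $\Delta=\widehat{df}-O$. The Akaike criterion then satisfies
$$n\,AIC=\frac{\|y-\widehat y\|^2}{\sigma^2}+2\widehat{df}=\frac{\|\widehat y-\mu\|^2}{\sigma^2}+\frac{\|\epsilon\|^2}{\sigma^2}+2\Delta. \tag{1}$$
The noise term is common to all candidate fits, so $\Delta$ is the only source of error when AIC ranks their losses. Unbiasedness of $\widehat{df}$ is the statement $\mathbb E\Delta=0$.

For the Lasso, Stein's (1981) lemma yields an unbiased estimate under full rank (Zou et al., 2007) and for arbitrary designs (Tibshirani and Taylor, 2012; Dossal et al., 2013). Its accuracy is also understood. Dossal et al. (2013) compute the mean squared error of the resulting risk estimate. Bellec and Zhang (2021) prove that $\mathbb E\Delta^2\le\mathbb E\|\widehat y-\mu\|^2/\sigma^2+n$ for every fixed convex penalty, using the fact that the fit is 1-Lipschitz in $y$.

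The Adaptive Lasso (Zou, 2006) loses this property, because its penalty depends on $y$. In orthonormal designs its most common version is the garrote of Breiman (1995), and the coordinates can be treated separately. For general designs, Sardy (2012) obtains Stein's estimate with a linear pilot as the limit of a smoother family, and observes that it is erratic as a function of the tuning parameters. Theorem 1 of Bernardi et al. (2025) gives a closed form for least squares pilots and states that $\mathbb E\Delta=0$. That paper leaves the case $n<p$ open. Neither work bounds $\Delta$ for correlated designs, and we know of no earlier bound of this kind.

In this paper we strengthen the theorem of Bernardi et al. (2025) from an identity for the mean of $\Delta$ to bounds on its size. Our first result is an inequality that replaces the Lipschitz property and gives a design-free bound on $\mathbb E\Delta^2$ for regular weights. Our main result concerns power weights, which are singular at zero. For these we prove upper and lower bounds on $\mathbb E|\Delta|$ that match up to constants.

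The proofs use the second-order Stein formula of Bellec and Zhang (2021). They also adapt three familiar devices: the monotonicity argument behind the nonexpansiveness of the Lasso, Gaussian exchangeable pairs, and leave-one-coordinate-out comparisons in the spirit of El Karoui et al. (2013).

### 1.1 Notation and organization of the paper

The design $X\in\mathbb R^{n\times p}$ has columns $x_j$, and $\sigma$ is known. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $M^+$ for the Moore–Penrose inverse. A linear pilot is a vector $b$ with entries $b_j=\ell_j^\top y$, where the $\ell_j\neq0$ are fixed. Its standard errors are $s_j=\sigma\|\ell_j\|$. Least squares, ridge and marginal regression are examples. For $\gamma>0$, the Adaptive Lasso is
$$\widehat\beta\in\arg\min_t\ \tfrac12\|y-Xt\|^2+\sum_{j=1}^p\lambda_j|t_j|,\qquad \lambda_j=\gamma\,w_j(|b_j|). \tag{2}$$
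We set $\widehat y=X\widehat\beta$, $\mathcal A=\{j:\widehat\beta_j\ne0\}$, $\mathrm{pen}=\sum_{j\in\mathcal A}\lambda_j|\widehat\beta_j|$ and $J=\partial\widehat y/\partial y$.

Section 2 states the results, Section 3 illustrates them and Section 4 concludes. The Appendix proves the theorems and corollaries. Three auxiliary lemmas are proved in the Supplementary Materials at the end.

## 2 Main results

### 2.1 The error under regular weights

We use two conditions on the weights. The second implies the first.

**(W)** Each $w_j:(0,\infty)\to(0,\infty)$ is nonincreasing and $C^1$, and $|w_j'|$ is bounded by a polynomial in $w_j$. We put $w_j(0)=w_j(0+)$, and an infinite weight forces $\widehat\beta_j=0$.

**(R)** Each $w_j:[0,\infty)\to(0,\infty)$ is nonincreasing and $C^2$, with $s_j|w_j'|\le Lw_j$ and $s_j^2w_j''\le2L^2w_j$.

Power weights $t^{-\alpha}$ satisfy (W). Exponential weights $e^{-\alpha t}$ satisfy (R) with $L=\alpha\max_js_j$. Offset weights $(t+\delta s_j)^{-\alpha}$ satisfy (R) with $L=\max(\alpha,1)/\delta$, whatever the design and the pilot.

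Indexing the rows of $X_{\mathcal A}^+$ by $\mathcal A$, define
$$\widehat{df}=\operatorname{rank}(X_{\mathcal A})-\gamma\sum_{j\in\mathcal A}\operatorname{sgn}(\widehat\beta_j)\operatorname{sgn}(b_j)\,w_j'(|b_j|)\,[X_{\mathcal A}^+\ell_j]_j. \tag{3}$$
For the least squares pilot, $[X_{\mathcal A}^+\ell_j]_j=[(X_{\mathcal A}^\top X_{\mathcal A})^{-1}]_{jj}$, and (3) is the estimator of Bernardi et al. (2025).

**Theorem 1.** *Let $X$, $\mu\in\mathbb R^n$, $\gamma>0$ and the linear pilot be arbitrary. Under (W), the value of (3) is almost surely the same for all solutions of (2), and $\mathbb E\Delta=0$. Under (R), with $Z=\max_j|b_j-\mathbb Eb_j|/s_j$,*
$$\mathbb E\|J\|_F^2\le df+\sigma^{-2}\,\mathbb E\big[(2L^2+LZ)\,\mathrm{pen}\big], \tag{4}$$
*and*
$$\mathbb E\Delta^2\le\frac{\mathbb E\|\widehat y-\mu\|^2}{\sigma^2}+\mathbb E\|J\|_F^2\le\Omega:=\Big(2+\frac{L^2}{2}+L\sqrt{\log(ep)}\Big)\Big(n+\frac{\|\mu\|^2}{\sigma^2}\Big). \tag{5}$$

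The substance of the theorem is (4), which bounds the average size of the Jacobian without any eigenvalue of $X$. If $L$ and $\|\mu\|^2/(n\sigma^2)$ are bounded, then $\Delta=O_P(\sqrt n\,\log^{1/4}(ep))$. The factor $\sqrt n$ cannot be improved: for $X=I_n$ and $\gamma\to0$, $\Delta$ tends to $n-\chi^2_n$.

**Corollary 1.** *Let $X$ have full column rank, $\mu=X\beta$, $b=\widehat\beta^{\mathsf{LS}}$ and $w_j(t)=1/(t+\delta s_j)$. For every $\beta$,*
$$\mathbb E\Delta^2\le4p+\frac{\gamma p}{\sigma^2}\Big(4+\frac2{\delta^2}+\frac{\sqrt{2\log(ep)}}{\delta}\Big).$$

**Corollary 2.** *Let $\widehat y_1,\dots,\widehat y_m$ be Adaptive Lasso fits with prespecified pilots, weights and penalty levels, all satisfying (R) with the same $L$. If $\widehat k$ minimizes AIC computed with (3), then*
$$\mathbb E\|\widehat y_{\widehat k}-\mu\|^2\le\mathbb E\min_k\|\widehat y_k-\mu\|^2+4\sigma^2\sqrt{m\Omega}.$$

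### 2.2 The error under power weights

We now take $\mu=X\beta$, $n\ge p$, $b=\widehat\beta^{\mathsf{LS}}$ and $w_j(t)=t^{-\alpha}$. Fix $\alpha>0$, $\nu>1$ and $\gamma_0>0$, and put $\gamma=\gamma_0\sigma^{1+\alpha}$. For $2\le\kappa\le\nu p$, let $\mathcal X(\nu,\kappa)$ be the set of full-rank $n\times p$ designs with unit-norm columns such that
$$\max_j[(X^\top X)^{-1}]_{jj}\le\nu,\qquad\lambda_{\min}(X^\top X)\ge1/\kappa .$$
The first condition bounds the variance inflation factors. The second holds whenever $X^\top X$ has condition number at most $\kappa$, and it follows from the first when $\kappa=\nu p$. Define
$$B=p\,\kappa^{\frac{(1-\alpha)_+}{1+\alpha}},\qquad
\Lambda=\begin{cases}B,&\alpha<1,\\ p/\log p,&\alpha=1,\\ p^{\frac{\alpha+1}{2\alpha}},&\alpha>1,\end{cases}\qquad
r=\min\Big\{(\kappa B)^{\frac{\alpha+1}{2\alpha+1}},\ \Lambda\Big\}.$$

**Theorem 2.** *There are positive constants $c,C,p_0$, depending only on $(\alpha,\nu,\gamma_0)$, such that for all $n\ge p\ge p_0$ and $2\le\kappa\le\nu p$,*
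$$c\,r\ \le\ \sup_{X\in\mathcal X(\nu,\kappa)}\ \sup_{\beta\in\mathbb R^p}\ \mathbb E|\Delta|\ \le\ C\,r .$$
*In particular, for $w_j=1/|\widehat\beta_j^{\mathsf{LS}}|$ the exact order is $\min\{(\kappa p)^{2/3},\,p/\log p\}$.*

The lower bound holds in a stronger form.

**Theorem 3.** *In the setting of Theorem 2, there are $\beta$ and $X\in\mathcal X(\nu,\kappa)$, with $X^\top X$ of condition number at most $\kappa$, such that:*

*(i) every statistic $\widetilde{df}$ that is unbiased for $df$ at all coefficient vectors satisfies $\mathbb E|\widetilde{df}-O|\ge cr$ and $\mathbb E|\widetilde{df}-df|\ge cr$ at $\beta$;*

*(ii) $\mathbb P\big(|\Delta|\ge c\min\{r,p^{1+\alpha}\}\big)\ge c$.*

**Corollary 3.** *The supremum in Theorem 2 has the following orders.*

| | $0<\alpha<1$ | $\alpha=1$ | $\alpha>1$ |
|---|---|---|---|
| $\kappa$ fixed | $p^{(\alpha+1)/(2\alpha+1)}$ | $p^{2/3}$ | $p^{(\alpha+1)/(2\alpha+1)}$ |
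| $\kappa=\nu p$ | $p^{2/(1+\alpha)}$ | $p/\log p$ | $p^{(\alpha+1)/(2\alpha)}$ |

*Moreover, $\Delta/p\to0$ in probability, uniformly over $\beta$ and $\mathcal X(\nu,\nu p)$, if and only if $\alpha\ge1$.*

In an orthonormal design, $\Delta$ is a sum of $p$ independent centred terms of bounded variance, so $\mathbb E|\Delta|=O(\sqrt p)$. A condition number of 2 is already enough to change the exponent. When $p$ is proportional to $n$, the quantity $\Delta/p$ is the error of AIC on its natural scale. The popular choice $\alpha=1$ then lies exactly on the boundary of uniform consistency. By Corollary 1, adding one standard error to the denominator of each weight reduces the error from $p/\log p$ to $O(\sqrt p\,\log^{1/4}p)$, on every full-rank design.

## 3 Illustrations

### 3.1 Two nearly collinear covariates

Let $n=p=2$, $\sigma=\gamma=1$, $x_1=(1,\delta)^\top$, $x_2=(1,-\delta)^\top$, $b=y$ and $w_j(t)=e^{-t}$. For small $\delta$, both coefficients are positive on a nonempty open set near $y=(2,2)$. On that set,
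$$\widehat y_1=y_1-\frac{e^{-y_1}+e^{-y_2}}2,\qquad\widehat y_2=y_2-\frac{e^{-y_1}-e^{-y_2}}{2\delta}.$$
The Lipschitz constant of the fit is therefore at least of order $1/\delta$. Nevertheless $L=1$, and (5) bounds $\mathbb E\Delta^2$ independently of $\delta$.

### 3.2 Many weakly correlated covariates

We describe informally the design behind Theorem 3 for $\alpha=1$. About $N=\sqrt r$ coefficients are zero and the others have moderate size. The shrinkage of the latter accumulates through weak correlations and pushes the estimates of the former far from zero. The smallest of their least squares estimates is of order $1/N$, and that variable stays active despite its large weight. It contributes about $\pm N^2$ to (3), according to the sign of its pilot, while $O$ barely depends on that sign.

## 4 Conclusions

Unbiasedness alone does not distinguish between weight functions whose degrees of freedom estimates differ greatly in accuracy. Regular weights retain nearly the accuracy known for the Lasso, for every design and also when $n<p$. Power weights do not, and Theorem 2 gives the exact order of the loss.

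Theorem 2 is a worst-case statement at a fixed penalty level, and its lower bound uses a coefficient vector that is not sparse. Better rates may hold under sparsity. We have not determined the rate for power weights when the variance inflation factors are unbounded.

## Appendix: Proofs

By rescaling we take $\sigma=1$. Call a map *tame* if it is locally Lipschitz and its derivative is bounded almost everywhere by a polynomial. For a Gaussian vector $b\sim N(\beta,G^{-1})$, put $\xi=G(b-\beta)$ and $\mathcal Df=\sum_j(\partial_jf_j-\xi_jf_j)$. Tame vector fields satisfy
$$\mathbb E\,\mathcal Df=0,\qquad\mathbb E[\mathcal Df\,\mathcal D\tilde f]=\mathbb E[f^\top G\tilde f]+\mathbb E\operatorname{trace}(\nabla f\,\nabla\tilde f). \tag{6}$$
These are Stein's lemma and the polarized form of Theorem 2.1(iii) of Bellec and Zhang (2021), after a linear change of variables.

### Proof of Theorem 1

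By Lemma S.1, $\widehat y$ is tame and $\widehat{df}=\operatorname{trace}J$ almost everywhere, for every solution. Apply (6) to the Gaussian vector $y$ and $f=\widehat y-\mu$. This gives $\mathbb E\Delta=0$ and, since $\operatorname{trace}(J^2)\le\|J\|_F^2$, the first inequality of (5).

Assume (R), and let $\widehat\beta$ be the minimum-norm solution. For $0<\tau<1$ put
$$\tilde y=\mu+(1-\tau)\epsilon+\sqrt{2\tau-\tau^2}\,\tilde\epsilon,$$
where $\tilde\epsilon$ is an independent copy of $\epsilon$. Let $\tilde\lambda_j$ be the penalties computed from $\tilde y$.

The function $\psi_j(t)=\gamma w_j(s_j|t|)$ satisfies $|\psi_j'|\le L\psi_j$ and $\psi_j''\le2L^2\psi_j$ away from zero, and its derivative has a nonpositive jump at zero. Hence $\psi_j(t+d)\le e^{L|d|}\psi_j(t)$ and, for $t\neq0$,
$$\psi_j(t+d)-\psi_j(t)\le\psi_j'(t)d+L^2d^2e^{L|d|}\psi_j(t).$$
Put $z_j=(b_j-\mathbb Eb_j)/s_j$. Given $y$, the increment $d_j=\ell_j^\top(\tilde y-y)/s_j$ is $N(-\tau z_j,2\tau-\tau^2)$. Therefore
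$$\tau^{-1}\mathbb E[\tilde\lambda_j-\lambda_j\mid y]\le\lambda_j\Big(L|z_j|+L^2\tau^{-1}\mathbb E[d_j^2e^{L|d_j|}\mid y]\Big). \tag{7}$$
As $\tau\to0$, the quantity $\tau^{-1}\mathbb E[d_j^2e^{L|d_j|}\mid y]$ tends to 2 and is bounded by a constant times $(1+z_j^2)e^{L|z_j|}$.

Take expectations in (S.2). All terms are integrable, because $\tilde\lambda_j|\widehat\beta_j|\le e^{L|d_j|}\|y\|^2/4$. The pair $(y,\tilde y)$ is exchangeable and $\mathbb E[y-\tilde y\mid y]=\tau\epsilon$, so
$$\frac{\mathbb E\|\widehat y(\tilde y)-\widehat y(y)\|^2}{2\tau}\le df+\frac1\tau\sum_j\mathbb E\big[|\widehat\beta_j|(\tilde\lambda_j-\lambda_j)\big].$$
The integrand on the left tends almost surely to $\|J\tilde\epsilon\|^2$. Fatou's lemma on the left, and (7) with dominated convergence on the right, give (4).

Let $S_0=n+\|\mu\|^2$. By (S.1), $\|\widehat y-\mu\|\le(\|y\|+\|y-2\mu\|)/2$. Thus $\mathbb E\|\widehat y-\mu\|^2\le S_0$ and $df\le\sqrt{nS_0}\le S_0$. Also $\mathrm{pen}\le\|y\|^2/4$ and $\mathbb E\|y\|^4\le3S_0^2$. The tail bound $\mathbb P(Z^2>t)\le pe^{-t/2}$ gives $\mathbb EZ^2\le2\log(ep)$. Inserting these bounds in (4) and using Cauchy–Schwarz proves (5). ∎

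### Proof of Corollary 1

The optimality conditions give
$$\|X(b-\widehat\beta)\|^2+\mathrm{pen}=(y-\widehat y)^\top Xb\le\sum_j\lambda_j|b_j|\le\gamma p.$$
Hence $\mathbb E\|\widehat y-\mu\|^2\le2p(1+\gamma)$. Since $\widehat y-\mu$ lies in the column space of $X$, Cauchy–Schwarz gives the same bound for $df$. Now apply (4) with $L=1/\delta$ and the first inequality of (5). ∎

### Proof of Corollary 2

By (1), the excess loss is at most $4\max_k|\Delta_k|$. Its mean is at most $4(\sum_k\mathbb E\Delta_k^2)^{1/2}\le4\sqrt{m\Omega}$. ∎

### Proof of Theorem 2

The lower bound follows from Theorem 3, so we prove the upper bound. Constants depend only on $(\alpha,\nu,\gamma)$.

**Setting.** Put $G=X^\top X$ and $R=G^{-1}$. Then $G_{jj}=1$, $R_{jj}\le\nu$ and $R\preceq\kappa I$. All quantities are functions of $b\sim N(\beta,R)$. Write
$$z=b-\beta,\qquad\xi=Gz,\qquad\rho=b-\widehat\beta,\qquad a=G\rho,\qquad\lambda(t)=\gamma|t|^{-\alpha}.$$
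The optimality conditions are $|a_j|\le\lambda_j$ and $a_j\widehat\beta_j=\lambda_j|\widehat\beta_j|$.

Let $K$ be $(G_{\mathcal{AA}})^{-1}$ padded with zeros. Then $0\preceq K\preceq R$, and $1\le K_{jj}\le\nu$ for $j\in\mathcal A$. By Lemma S.1, $\widehat\beta$ is tame and
$$\nabla\widehat\beta=K(G+H),\qquad H=\operatorname{diag}(h_j),\qquad h_j=-\operatorname{sgn}(\widehat\beta_j)\lambda'(b_j). \tag{8}$$
Thus $\widehat{df}=|\mathcal A|+\sum_jK_{jj}h_j$ and $\Delta=\mathcal D(\widehat\beta-\beta)$. We use the quantities $\mathbb E_j,\pi_j,m_S,u_j,U,W$ defined before Lemmas S.2 and S.3.

Fix a smooth function $\phi$, supported in $[-1,1]$, equal to 1 on $[-\frac14,\frac14]$, and with $\int\phi=0$. For $0<\eta\le1$ put $\phi_j=\phi(b_j/\eta)$, $\chi_j=1-\phi_j$ and $\chi_j'=\partial_j\chi_j$. Split
$$\Delta=\mathcal Df^0+\mathcal Df^1,\qquad f^0_j=\phi_j\widehat\beta_j,\qquad f^1_j=\chi_j\widehat\beta_j-\beta_j .$$
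We bound the first term in $L^1$ and the second in $L^2$.

**Step 1: small pilots.** Define
$$F(\eta)=\sum_j\mathbb E\big[\pi_j(\eta)\,m_j\,\mathbf 1\{m_j\ge\gamma\eta^{-\alpha}\}\big].$$
If $j\in\mathcal A$ and $|b_j|\le\eta$, Lemma S.2(b) gives $|b_j|\ge(\gamma/m_j)^{1/\alpha}$ and $|\widehat\beta_j|\le Cm_j$. By (8), also $|\partial_j\widehat\beta_j|\le C|b_j|^{-\alpha-1}$. Integrating in $b_j$ and using (S.4),
$$\sum_j\mathbb E\Big[\big(|\partial_j\widehat\beta_j|+|\widehat\beta_j|/\eta\big)\mathbf 1\{|b_j|\le\eta\}\Big]\le CF(\eta). \tag{9}$$
Consequently
$$\mathbb E|\mathcal Df^0|\le CF(\eta)+\sum_j\mathbb E|\xi_jf_j^0|. \tag{10}$$

**Step 2: the remaining field.** We have $f^1=z-\rho-f^0$ and $\|Xf^0\|\le\|f^0\|_1\le C\eta^\alpha U$. Lemma S.3 gives $\mathbb E\|Xf^1\|^2\le C(B+\eta^{2\alpha}B^2)$.

Put $\Gamma=\operatorname{diag}(\chi_j)$, $d_j=\chi_jh_j$, $D=\operatorname{diag}(d_j)$ and $q_j=\chi_j\mathbf 1\{j\in\mathcal A\}+\chi_j'\widehat\beta_j$. The rows of $\nabla f^1$ outside $\mathcal A$ vanish, and its $\mathcal A\times\mathcal A$ block is that of $\operatorname{diag}(q_j)+\Gamma KH$. Hence
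$$\operatorname{trace}((\nabla f^1)^2)=\sum_jq_j^2+2\sum_jq_jK_{jj}d_j+\operatorname{trace}(KDKD).$$
Since $0\preceq K\preceq R$,
$$\operatorname{trace}(KDKD)\le\operatorname{trace}(KDRD)\le\operatorname{trace}(RDRD).$$
By (6),
$$\mathbb E(\mathcal Df^1)^2\le C\Big(B+\eta^{2\alpha}B^2+\sum_j\mathbb E(q_j^2+d_j^2)\Big)+\mathbb E\operatorname{trace}(KDRD). \tag{11}$$

**Step 3: the bound involving $\kappa$.** Lemmas S.2(c) and S.3 give
$$\sum_j\mathbb Em_j^2\le C(p+\mathbb E\|\rho\|^2)\le C\kappa B.$$
Now $|f_j^0|\le Cm_j\mathbf 1\{m_j\ge\gamma\eta^{-\alpha}\}\le C\eta^\alpha m_j^2$, while $\mathbb E_j|\xi_j|\le1$ and $\pi_j\le1$. So (10) is at most $C\eta^\alpha\kappa B$.

Lemma S.2(b) gives $\mathbb E_jq_j^2\le Cm_j^2/\eta$. Since $d_j=0$ for $|b_j|\le\eta/4$, it also gives
$$\mathbb E_jd_j^2\le C+\frac C\eta\int_{(\gamma/m_j)^{1/\alpha}}^\infty t^{-2\alpha-1}dt\le\frac{Cm_j^2}\eta .$$
For products, write $|d_j|\le C+d_j^*$ with $d_j^*=|d_j|\mathbf 1\{|b_j|\le1\}$. Integrating in one or two coordinates, Lemma S.2(b) yields $\mathbb Ed_j^*\le C\,\mathbb Em_j$ and $\mathbb Ed_j^*d_k^*\le C\,\mathbb Em_{\{j,k\}}^2$ for $j\ne k$. By Lemma S.2(c),
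$$\mathbb E|d_jd_k|\le C(1+\mathbb E\rho_j^2+\mathbb E\rho_k^2),\qquad j\ne k.$$
As $\sum_kR_{jk}^2\le\kappa\nu$, we obtain
$$\mathbb E\operatorname{trace}(RDRD)=\sum_{j,k}R_{jk}^2\,\mathbb Ed_jd_k\le C(\kappa B/\eta+\kappa^2B).$$
Together with (11), this gives
$$\mathbb E|\Delta|\le C\big(\eta^\alpha\kappa B+\sqrt{\kappa B/\eta}+\kappa\sqrt B\big).$$
Take $\eta=(\kappa B)^{-1/(2\alpha+1)}$. If $\kappa^{2\alpha}\le B$, each term is at most $(\kappa B)^{(\alpha+1)/(2\alpha+1)}$. Otherwise this last quantity exceeds $B^{(\alpha+1)/(2\alpha)}\ge\Lambda$, so $r=\Lambda$. It therefore remains to prove $\mathbb E|\Delta|\le C\Lambda$ for every $\kappa$.

**Step 4: the case $\alpha<1$.** Lemma S.2(d) and (S.4) give $\pi_j(1)m_j\le C(1+u_j)$. Thus $F(1)\le C(p+\mathbb EU)\le CB$. By (8) and (9), $\mathbb E|\widehat{df}|\le Cp+CF(1)\le CB$. Finally, $|O|=|z^\top G(z-\rho)|\le2z^\top Gz+U$ has mean at most $CB$.

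**Step 5: an integration by parts.** Put $g_j=-\chi_j\lambda'(b_j)$, $g_j'=\partial_jg_j$ and $\zeta_k=\chi_k\xi_k-\chi_k'$. Almost everywhere $g_j\partial_k|\widehat\beta_j|=d_j\partial_k\widehat\beta_j$, so by (8),
$$T:=\sum_{j,k}R_{jk}\chi_kg_j\,\partial_k|\widehat\beta_j|=\operatorname{trace}(DKG\Gamma R)+\operatorname{trace}(KDRD).$$
The first trace is the Frobenius inner product of $K^{1/2}DR^{1/2}$ and $K^{1/2}G\Gamma R^{1/2}$. Since $GKG\preceq G$, its absolute value is at most $\frac12\operatorname{trace}(KDRD)+\frac12\operatorname{trace}(\Gamma G\Gamma R)$. Computing $\mathbb ET$ by Gaussian integration by parts gives
$$\mathbb E\operatorname{trace}(KDRD)\le\mathbb E\operatorname{trace}(\Gamma G\Gamma R)+2\,\mathbb E\sum_j|\widehat\beta_j|\big(g_j(R\zeta)_j-R_{jj}\chi_jg_j'\big). \tag{12}$$

The same computation is valid with $\chi_j\equiv1$. Indeed, $j\in\mathcal A$ implies $\lambda_j=|a_j|\le\|X\rho\|\le\|Xb\|$. So $\lambda'(b_j)|\widehat\beta_j|$ vanishes near $\{b_j=0\}$ and is tame.

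**Step 6: the case $\alpha>1$.** Use (12) with $\chi_j\equiv1$, so that $D=H$ and $R\zeta=z$. For $j\in\mathcal A$ we have $\lambda_j\le\sqrt W$, and hence $1/|b_j|\le CW^{1/(2\alpha)}$. Therefore
$$\mathbb E\operatorname{trace}(KHRH)\le p+C\,\mathbb E\big[W^{1+1/(2\alpha)}\|z\|_\infty+W^{1+1/\alpha}\big]\le p+C\,\mathbb E\big[W\|z\|_\infty^2+W^{1+1/\alpha}\big].$$
This is at most $Cp^{1+1/\alpha}$, because $\mathbb EW^2\le Cp^2$ and $\mathbb E\|z\|_\infty^4\le C\log^2p$. The matrix $KH$ has real eigenvalues, so $\operatorname{trace}((\nabla\widehat\beta)^2)\le2p+2\operatorname{trace}(KHKH)$. Since also $\mathbb E\|X(z-\rho)\|^2\le Cp$, (6) yields $\mathbb E\Delta^2\le C\Lambda^2$.

**Step 7: the case $\alpha=1$.** Here $W\le\gamma p$. Take $\eta=p^{-1/4}$ with $p$ large. If $m_j\ge\gamma/\eta$, then Lemma S.2(d) and (S.4) give $u_j\ge c\,m_j\pi_j(\eta)\log\frac1{4\nu\eta}$. Since $\sum_j\mathbb Eu_j\le\gamma p$, it follows that $F(\eta)\le Cp/\log p$. Also
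$$\sum_j\mathbb E|\xi_jf_j^0|\le C\eta p\,\mathbb E\|\xi\|_\infty\le Cp^{3/4}\sqrt{\log p}.$$
By (10), $\mathbb E|\mathcal Df^0|\le Cp/\log p$.

We turn to (11). We have $\sum_{|b_j|\le\eta}|\widehat\beta_j|\le\eta p$, and each summand is at most $\eta+\sqrt{\nu W}\le C\sqrt p$. Hence $\sum_jq_j^2\le Cp^{7/4}$. Direct integration gives $\sum_j\mathbb Ed_j^2\le Cp\eta^{-3}=Cp^{7/4}$.

The conditional density of $b_j$ is 1-Lipschitz and $\int\phi=0$, so $|\mathbb E_j\phi_j|\le C\eta^2$. Thus $|\mathbb E\phi_j\phi_k|\le C\eta^3$ for $j\neq k$. Using $\operatorname{trace}(\Gamma G\Gamma R)=\|G^{1/2}\Gamma R^{1/2}\|_F^2$ and $|G_{jk}R_{jk}|\le\nu$,
$$\mathbb E\operatorname{trace}(\Gamma G\Gamma R)\le2p+2\sum_{j,k}G_{jk}R_{jk}\,\mathbb E\phi_j\phi_k\le C(p+p^2\eta^3)\le Cp^{5/4}.$$
By (6), $\mathbb E\zeta_j\zeta_k=G_{jk}\mathbb E\chi_j\chi_k+\mathbf 1\{j=k\}\mathbb E\chi_j'^2$. Hence
$$\mathbb E\|R\zeta\|_\infty^2\le\nu\,\mathbb E\,\zeta^\top R\zeta\le C(p^{5/4}+p/\eta)\le Cp^{5/4}.$$
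Since $|g_j|\le C\lambda_j/\eta$ and $|g_j'|\le C\lambda_j/\eta^2$, the right side of (12) is at most
$$C\big(p^{5/4}+p\,\eta^{-1}p^{5/8}+p\,\eta^{-2}\big)\le Cp^{15/8}.$$
So (11) gives $\mathbb E|\mathcal Df^1|\le Cp^{15/16}\le Cp/\log p$. ∎

### Proof of Theorem 3

We keep the notation of the preceding proof. Let $r'$ be either $r$ or $\min\{r,p^{1+\alpha}\}$, so that $\sqrt p\le r'\le r$. Put $\omega=\kappa^{1/(1+\alpha)}$ if $\alpha<1$, and $\omega=1$ otherwise. Then
$$B=p\,\omega^{1-\alpha},\qquad\omega^{1+\alpha}\le\kappa,\qquad B\le\kappa p\le\nu p^2 .$$
Set $\delta^2=\min\{1/8,\nu-1\}/\nu$. We choose, in this order, a large constant $C_1\ge4$ with $\gamma(2C_1)^{-\alpha}\le1$, a small constant $\delta_1$, and $p_0$.

**Step 1: parameters.** Define
$$N=\big\lfloor\min\{p/2,(\delta_1r')^{1/(1+\alpha)}\}\big\rfloor,\qquad\eta^{-\alpha}=\frac{\delta_1r'}N,\qquad I=1+\int_\eta^1t^{-\alpha}dt .$$
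Then $N\eta\le1$, and $\eta\to0$ as $p\to\infty$, uniformly in $\kappa$. We claim that the ratios
$$\frac{\eta^{-2\alpha}}B,\qquad\frac{N\eta^{-2\alpha}}{\kappa B},\qquad\frac{N\eta^{-\alpha}I}B \tag{13}$$
can be made arbitrarily small by the choice of $\delta_1$. To check this, note that $\eta^{-\alpha}\le4\max\{(\delta_1r)^{\alpha/(1+\alpha)},\delta_1r/p\}$ and $N\eta^{-\alpha}\le\delta_1r$.

- For the first ratio, use $r\le B^{(1+\alpha)/(2\alpha)}$ and $r/p\le B/p\le\sqrt{\nu B}$.
- For the second, use $r^{(2\alpha+1)/(1+\alpha)}\le\kappa B$ and $r^2/p\le\kappa B$.
- For the third, the first ratio gives $1/\eta\le B^{1/(2\alpha)}$. So $I$ is at most $C$, $C\log p$ or $Cp^{(\alpha-1)/(2\alpha)}$, according as $\alpha<1$, $\alpha=1$ or $\alpha>1$. In each case $rI\le\Lambda I\le CB$.

**Step 2: the design.** Put
$$\theta_0=\frac{\gamma(2C_1)^{-\alpha}\delta\sqrt B}{16},\qquad v_+=\frac{(2^{\alpha+1}\gamma+8)\eta^{-\alpha}}{\theta_0},\qquad v_-=\frac{\delta\omega}{\sqrt B}.$$
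For $j\le N$ let $v_j=v_+$ and $\beta_j=0$. For $j>N$ let $v_j=-v_-$ and $\beta_j=C_1\omega$. By (13) and $pv_-^2\le\delta^2\kappa$, we may assume $\max_jv_j^2\le\delta^2\nu$ and $\|v\|^2\le2\delta^2\kappa$. Define
$$\tau_j=1-\frac{v_j^2}{1+\|v\|^2},\qquad\tilde v_j=\sqrt{\tau_j}\,v_j,\qquad R=\operatorname{diag}(\tau_j)+\tilde v\tilde v^\top .$$
By the Sherman–Morrison formula, $G=R^{-1}$ has unit diagonal. Also $R_{jj}\le1+\delta^2\nu\le\nu$, and the spectrum of $R$ lies in $[7/8,\,1+\kappa/4]$. So $G$ has condition number at most $\kappa$, and any $X$ with $X^\top X=G$ belongs to $\mathcal X(\nu,\kappa)$.

Let $a_j(\theta)$ be the projection of $(b_j+\tilde v_j\theta)/\tau_j$ onto $[-\lambda_j,\lambda_j]$, and put $\widehat\theta=-\tilde v^\top a$. The identity $\rho=Ra$ and the optimality conditions give
$$\widehat\beta_j=b_j+\tilde v_j\widehat\theta-\tau_ja_j,\qquad a_j=a_j(\widehat\theta). \tag{14}$$
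Thus $\widehat\theta$ is the zero of the strictly increasing function $\Psi(\theta)=\theta+\sum_k\tilde v_ka_k(\theta)$.

**Step 3: a variable with a tiny pilot is active.** Write $b_k=\beta_k+\tilde v_kZ_0+\sqrt{\tau_k}Z_k$ with independent standard normal variables. Condition on a value of $Z_0$ in $[-1,1]$. The $b_k$ are then independent.

Consider $k>N$, and put $\underline\lambda=\gamma(2C_1\omega)^{-\alpha}\le1$. Since $v_-\theta_0\le\omega$, we have $a_k(\theta_0)\ge\underline\lambda$ whenever $|b_k-\beta_k|\le C_1\omega/2$. In all cases $a_k(\theta_0)\ge-2|b_k-\beta_k|$. Gaussian tail bounds show that, for $C_1$ large and all $\omega\ge1$, the conditional mean of $(\underline\lambda-a_k(\theta_0))_+$ is at most $\underline\lambda/4$. By Markov's inequality, with conditional probability at least $1/2$,
$$\sum_{k>N}\tilde v_ka_k(\theta_0)\le-\frac{v_-}2\cdot\frac{p\underline\lambda}4=-2\theta_0. \tag{15}$$

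For $k\le N$, the conditional density of $b_k$ is at most 1, and at least $c$ on $[-1,1]$. Fix $j\le N$. Since $N\eta\le1$, the event
$$E_j=\Big\{\eta/2\le|b_j|\le\eta<\min_{k\le N,\,k\ne j}|b_k|\Big\}$$
has conditional probability at least $c\eta(1-2\eta)^N\ge c\eta$. Given $E_j$ as well, $\sum_{k\le N}\lambda_k$ has mean at most $C(\eta^{-\alpha}+NI)$. By Markov's inequality and (13), it then satisfies $v_+\sum_{k\le N}\lambda_k\le\theta_0$ with probability at least $1/2$.

When this bound and (15) both hold, $\Psi(\theta_0)\le0$, so $\widehat\theta\ge\theta_0$. On $E_j$, (14) then gives
$$\widehat\beta_j\ge-\eta+v_+\theta_0/2-\gamma(2/\eta)^\alpha>2\eta .$$
Integrate over $Z_0$ and use $\mathbb P(|\xi_j|>1/\eta)\le\eta^2$. For large $p$, the event
$$E_j^*=E_j\cap\{\widehat\beta_j>2\eta,\ |\xi_j|\le1/\eta\}$$
has probability at least $c\eta$.

**Step 4: reflection.** For $b\in E_j^*$, let $\bar b$ be obtained by changing the sign of $b_j$. The penalties are unchanged. Replacing $\widehat\beta_j$ by $\widehat\beta_j-2b_j>0$ leaves $\rho$, $a$ and all coefficient signs unchanged, so it produces the solution at $\bar b$. In (8), $\mathcal A$ and $K$ stay the same and only $h_j$ changes, to $-h_j$. Since $K_{jj}\ge1$,
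$$|\widehat{df}(b)-\widehat{df}(\bar b)|\ge2\alpha\gamma\,\eta^{-\alpha-1}.$$

On the other hand, $O=z^\top Gz-z^\top a$. Its first term changes by $-4b_j\xi_j+4b_j^2$, which is at most 8 in absolute value. Its second term changes by $2|b_j|\lambda_j\le C\eta^{1-\alpha}$ in absolute value. For large $p$, at least one of $b$ and $\bar b$ therefore lies in
$$E_j\cap\{|\Delta|\ge t_*\},\qquad t_*=\tfrac12\alpha\gamma\,\eta^{-\alpha-1}.$$
The reflection preserves Lebesgue measure, and on $E_j^*$ it changes the density of $b$ by a factor of at most $e^4$. So the displayed event has probability at least $\mathbb P(E_j^*)/(1+e^4)$. The $E_j$ are disjoint, and hence
$$\mathbb P(|\Delta|\ge t_*)\ge cN\eta. \tag{16}$$
The same argument applies to $\widehat{df}-df$.

**Step 5: conclusion.** With $r'=r$, (16) shows that $\mathbb E|\Delta|$ and $\mathbb E|\widehat{df}-df|$ are at least $cN\eta^{-\alpha}=c\delta_1r$. The statistic $b$ is complete and sufficient, so every unbiased $\widetilde{df}$ satisfies $\mathbb E[\widetilde{df}\mid b]=\widehat{df}$. For fixed $\beta$, $O$ is a function of $b$, and Jensen's inequality gives (i).

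With $r'=\min\{r,p^{1+\alpha}\}$, we have $(N\eta)^\alpha=N^{1+\alpha}/(\delta_1r')\ge c$ and $\eta^{-\alpha-1}\ge\delta_1r'$. Then (16) gives (ii). ∎

### Proof of Corollary 3

For large $p$, the minimum defining $r$ is attained by its first term when $\kappa$ is fixed, and by $\Lambda$ when $\kappa=\nu p$. This gives the table, and uniform convergence for $\alpha\ge1$. For $\alpha<1$ and $\kappa=\nu p$, we have $\min\{r,p^{1+\alpha}\}/p\to\infty$, so Theorem 3(ii) rules out uniform convergence. ∎

## References

Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Annals of Statistics*, 49, 1864–1903. Theorem numbering as in arXiv:1811.04121.

Bernardi, M., Canale, A. and Stefanucci, M. (2025). Degrees of freedom in penalized regression: model selection with adaptive penalties. arXiv:2511.21595.

Breiman, L. (1995). Better subset regression using the nonnegative garrote. *Technometrics*, 37, 373–384.

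Dossal, C., Kachour, M., Fadili, J., Peyré, G. and Chesneau, C. (2013). The degrees of freedom of the Lasso for general design matrix. *Statistica Sinica*, 23, 809–828.

Efron, B. (1986). How biased is the apparent error rate of a prediction rule? *Journal of the American Statistical Association*, 81, 461–470.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proceedings of the National Academy of Sciences*, 110, 14557–14562.

Evans, L. C. and Gariepy, R. F. (1992). *Measure Theory and Fine Properties of Functions*. CRC Press.

Sardy, S. (2012). Smooth blockwise iterative thresholding: a smooth fixed point estimator based on the likelihood's block gradient. *Journal of the American Statistical Association*, 107, 800–813.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9, 1135–1151.

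Tibshirani, R. J. and Taylor, J. (2012). Degrees of freedom in lasso problems. *Annals of Statistics*, 40, 1198–1232.

Zou, H. (2006). The adaptive lasso and its oracle properties. *Journal of the American Statistical Association*, 101, 1418–1429.

Zou, H., Hastie, T. and Tibshirani, R. (2007). On the "degrees of freedom" of the lasso. *Annals of Statistics*, 35, 2173–2192.

## Supplementary Materials: Technical Results

**Lemma S.1.** *Let $\widehat\beta$ and $\tilde\beta$ solve the weighted Lasso problem with data $(y,\lambda)$ and $(\tilde y,\tilde\lambda)$, where the penalties are positive and finite. Then*
$$\mathrm{pen}\le\|y\|^2/4,\qquad\|\widehat y-y/2\|\le\|y\|/2, \tag{S.1}$$
$$\|X\widehat\beta-X\tilde\beta\|^2\le(y-\tilde y)^\top(X\widehat\beta-X\tilde\beta)-\sum_j(\lambda_j-\tilde\lambda_j)(|\widehat\beta_j|-|\tilde\beta_j|). \tag{S.2}$$
*Under (W), the Adaptive Lasso fit is unique and tame. For almost every $y$ and every solution,*
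$$J=X_{\mathcal A}X_{\mathcal A}^+-(X_{\mathcal A}^+)^\top\big[\operatorname{sgn}(\widehat\beta_j)\nabla\lambda_j^\top\big]_{j\in\mathcal A}, \tag{S.3}$$
*and the trace of this matrix is (3).*

*Proof.* The optimality conditions say that $(y-\widehat y)^\top Xt\le\sum_j\lambda_j|t_j|$ for all $t$, with equality at $t=\widehat\beta$. Thus $0\le\mathrm{pen}=\|y\|^2/4-\|\widehat y-y/2\|^2$, which is (S.1). Testing each solution against the other and adding gives (S.2). These two displays show that the fit is unique and continuous in $(y,\lambda)$.

The conditions on $\mathcal A$ give
$$\widehat y=X_{\mathcal A}X_{\mathcal A}^+y-(X_{\mathcal A}^+)^\top[\operatorname{sgn}(\widehat\beta_j)\lambda_j]_{j\in\mathcal A}.$$
So the fit is a continuous selection from finitely many linear maps of $(y,\lambda)$. Along any segment it is piecewise affine, and it is therefore Lipschitz on $\mathbb R^n\times(0,\infty)^p$.

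Since $\|y-\widehat y\|\le\|y\|$, replacing $\lambda_j(y)$ by $\min\{\lambda_j(y),1+\|x_j\|\|y\|\}$ does not change the solutions. Under (W) this truncated penalty is tame, and hence so is $\widehat y$.

Two locally Lipschitz maps have equal derivatives almost everywhere on the set where they agree (Evans and Gariepy, 1992, §3.1). On the open set where all $b_j\ne0$, apply this to $\widehat y$ and each of the finitely many expressions above, with $\lambda=\lambda(y)$. This gives (S.3). ∎

The remaining lemmas use the setting of the proof of Theorem 2, and we discard the null set where some $b_j=0$. Let $\mathbb E_j$ denote expectation given $(b_k)_{k\ne j}$. Under this conditioning, $b_j$ is normal with variance 1 and $\xi_j$ is standard normal. The conditional density $\pi_j$ of $|b_j|$ is proportional to $e^{-t^2/2}\cosh(t\,\mathbb E_jb_j)$, so
$$\pi_j\le1,\qquad\pi_j(t)\le e^2\pi_j(t')\quad\text{for }0\le t\le t'\le2. \tag{S.4}$$
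For a pair $S$, the conditional covariance of $b_S$ given the other coordinates is $(G_{SS})^{-1}$. Its diagonal entries and determinant are at least 1, so the conditional density is again at most 1.

For $|S|\in\{1,2\}$, let $\beta^S$ minimize
$$\tfrac12(t-b)^\top G(t-b)+\sum_{k\notin S}\lambda_k|t_k|,$$
and let $V_S$ be the minimum value. Put $M_S=(\beta^S-b)_S$ and $m_S=1+\|M_S\|$. Taking $t-b$ as the variable shows that $M_S$ and $V_S$ **do not depend on $b_S$**. We write $j$ for $\{j\}$, and set
$$u_j=\mathbb E_j\big[\lambda_j|\widehat\beta_j|\mathbf 1\{|b_j|\le2\}\big],\qquad t_j=(4\nu\gamma/m_j)^{1/\alpha}.$$

**Lemma S.2.**

*(a) $\|a_S\|\le|S|\,\|b_S+M_S\|$ and $\|M_S+\rho_S\|\le|S|\,\nu\|a_S\|$.*

*(b) If $|b_j|\le1$, then $|a_j|\le m_j$ and $|\widehat\beta_j|\le Cm_j$; if also $j\in\mathcal A$, then $\lambda_j\le m_j$. If $j\neq k$ are both active and $|b_j|,|b_k|\le1$, then $\lambda_j,\lambda_k\le3m_{\{j,k\}}$.*

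*(c) $\mathbb Em_S^2\le C(1+\mathbb E\|\rho_S\|^2)$.*

*(d) There is a constant $m_0$ such that $m_j\ge m_0$ implies $t_j\le\frac12$ and $u_j\ge\frac\gamma2m_j\int_{t_j}^2t^{-\alpha}\pi_j(t)\,dt$.*

*Proof.* Put $\theta=\beta^S-\widehat\beta$ and $a^S=G(b-\beta^S)$. Then $G\theta=a-a^S$, the entries of $a^S$ on $S$ vanish, and $\theta_S=M_S+\rho_S$. For $k\notin S$, monotonicity of the subdifferential gives $(a_k-a_k^S)\theta_k\le0$. Since $a_j\widehat\beta_j\ge0$,
$$\theta^\top G\theta\le a_S^\top\theta_S\le a_S^\top(b_S+M_S).$$
For $j\in S$, Cauchy–Schwarz gives $a_j^2=(G\theta)_j^2\le\theta^\top G\theta$ and $\theta_j^2\le\nu\,\theta^\top G\theta$. This proves (a). Part (b) follows from (a), since $|a_j|=\lambda_j$ on $\mathcal A$.

Given the other coordinates, the event $\{\min_{j\in S}|b_j|\ge\frac14\}$ has probability at least $\frac12$. On it, (a) gives $m_S\le\|\rho_S\|+C$. This proves (c).

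If $t_j\le|b_j|\le2$ and $m_j\ge12$, then (a) gives
$$|\widehat\beta_j|\ge|M_j|-2-\nu\lambda_j\ge m_j-3-m_j/4\ge m_j/2.$$
Integrating proves (d). ∎

Finally, define
$$U=\rho^\top G\rho+\sum_{|b_j|\le2}\lambda_j|\widehat\beta_j|,\qquad W=\rho^\top G\rho+\mathrm{pen}=a^\top b .$$

**Lemma S.3.** *If $\alpha<1$, then $U\le CB$. If $\alpha=1$, then $W\le\gamma p$. If $\alpha>1$, then $\mathbb EW^2\le Cp^2$. In all cases $\mathbb EU^2\le CB^2$ and $\mathbb E\|\rho\|^2\le C\kappa B$.*

*Proof.* The last sentence follows from the others, since $U\le W$ and $\|\rho\|^2\le\kappa U$. For $\alpha=1$ we have $W\le\sum_j\lambda_j|b_j|=\gamma p$.

Let $\alpha<1$. If $|b_j|\le2$, then $a_j\rho_j+\lambda_j|\widehat\beta_j|=a_jb_j\le2\gamma$. For the other indices, $a_j\rho_j\le\lambda_j\min\{|b_j|,|\rho_j|\}\le\gamma|\rho_j|^{1-\alpha}$. By Hölder's inequality,
$$U\le2\gamma p+\gamma p^{(1+\alpha)/2}(\kappa U)^{(1-\alpha)/2},$$
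which implies $U\le CB$.

Let $\alpha>1$, and let $V=\frac12\rho^\top G\rho+\mathrm{pen}$ be the minimum of the fully penalized objective. Then $V\le W\le2V$, and $\mathbb EV^2<\infty$ because $V\le\frac12b^\top Gb$. With $Y_j=|a_j|\mathbf 1\{|b_j|\le1\}$,
$$V\le a^\top b\le\gamma p+\sum_jY_j,\qquad Y_j\le\min\{m_j,\lambda_j\}.$$
If $m_j\ge m_0$, then (S.4) and Lemma S.2(d) give
$$\mathbb E_jY_j\le m_j\int_0^{t_j}\pi_j(t)\,dt+\gamma\int_{t_j}^1t^{-\alpha}\pi_j(t)\,dt\le C\int_{t_j}^1t^{-\alpha}\pi_j(t)\,dt\le\frac{Cu_j}{m_j}.$$
The middle step compares the integrals over $[0,t_j]$ and $[t_j,2t_j]$. Hence, for every $\delta>0$, we have $\mathbb E_jY_j\le\delta u_j+C_\delta$ for all values of $m_j$.

Clearly $V_j\le V$, and $M_j^2\le2\nu V_j$ by Cauchy–Schwarz. Setting the $j$th coordinate of $\beta^{\{j\}}$ to zero gives $V\le V_j+\frac12(b_j+M_j)^2$. So $V\le C(1+V_j)$ when $|b_j|\le1$. Because $V_j$ does not depend on $b_j$,
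$$\mathbb E[VY_j]\le C\,\mathbb E[(1+V_j)(\delta u_j+C_\delta)]\le C\,\mathbb E\big[(1+V)(\delta\lambda_j|\widehat\beta_j|+C_\delta)\big].$$
Summing over $j$,
$$\mathbb EV^2\le\gamma p\,\mathbb EV+C\delta\,\mathbb E[(1+V)V]+CC_\delta\,p\,\mathbb E(1+V).$$
Choosing $\delta=1/(2C)$ and using $\mathbb EV\le(\mathbb EV^2)^{1/2}$ gives $\mathbb EV^2\le Cp^2$. ∎
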